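\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bI}{\mathrm I}
\newcommand{\bK}{\mathrm K}

\begin{document}

\title{Limits of the replica count of stationary points in random dynamical systems: an exact crossover and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately the mean number of stationary points of a Gaussian dynamical system can be obtained from replica moments computed at a fixed regulator $\epsilon$. For the isotropic, non-gradient model in its multiple equilibria phase, we prove that the replica formula of Arnoulx de Pirey and van Wijland gives the regularized average if and only if $N\epsilon\to\infty$. Its missing factor $\sqrt2$ is the endpoint of an explicit crossover function. We then show that higher orders cannot repair the method in general. We construct two systems of $D$ variables, made of large weakly coupled communities, whose replica moments agree to all orders in $1/D$ for every real replica number and every fixed $\epsilon>0$. Their mean numbers of stationary points differ by a factor $\exp(D^{1-o(1)})$.
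\end{abstract}

\section{Introduction}

Random matrices entered the study of large complex systems through the linear stability analyses of Gardner and Ashby \cite{GA} and of May \cite{May}. Fyodorov and Khoruzhenko \cite{FK} gave May's instability a nonlinear counterpart by counting the stationary points of
\begin{equation}\label{eq:eom}
\frac{dx_i}{dt}=-\mu x_i+f_i(\mathbf x),
\end{equation}
where $\mathbf f$ is a smooth, centered, homogeneous Gaussian field. For the fields considered here, $\mathbf f(\mathbf x)$ is independent of the Jacobian $J_{ij}=\partial_jf_i(\mathbf x)$. The Kac--Rice formula \cite{AW} then gives the mean number of stationary points as $\av{\cN}=\av{|\det(1+J/\mu)|}$. Arnoulx de Pirey and van Wijland \cite{AvW} approached it through the regularized replica moments
\begin{equation}\label{eq:Z}
Z(n,\epsilon)=\av{\det\left[(1+J/\mu)^T(1+J/\mu)+\epsilon^2\right]^{(1-n)/2}},\qquad \av{\cN}=Z(0,0),
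\end{equation}
sending the dimension to infinity before $\epsilon\to0$. They recovered the exponential growth rate of \cite{FK}, but their prefactor was too small by a factor $\sqrt2$. They suspected the exchange of limits and left its analysis as an open problem.

The purpose of this note is to determine how far that calculation can be pushed. We first confirm their suspicion and compute the full crossover between the two orders of limits. One might then hope to correct the method with a universal constant, or with higher orders of the saddle point expansion. We construct examples that rule out both as general remedies.

Warnings about replicas in random matrix theory go back at least to \cite{VZ}. At $\epsilon=0$, sharp asymptotics are now known for integer moments of real elliptic determinants \cite{Kiv} and for fractional moments of matrices with independent entries \cite{CL}. The latter work also separates the smallest singular values from the others. The averages closest to $Z(0,\epsilon)$ that we know of are those of \cite{Fy,FT}, where the regulator enters only the denominator of a ratio of determinants, and those of \cite{FN}, where half-integer powers for symmetric matrices lead to Bessel functions. Our examples use the weak coupling scaling familiar from block band matrices \cite{SS}, and lead to a sum over spanning trees reminiscent of \cite{DSZ}. They exploit the fact that one long ring and several short rings look the same locally, a classical device in distributed computing \cite{Ang}. We do not address the typical value of $\cN$, for which see \cite{LLR}.

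\section{Derivation}

\subsection{Two families of systems, and the results}

We begin with the isotropic model of \cite{FK}, in dimension $N$, for which
\begin{equation}\label{eq:cov}
\mu=m\sqrt N,\qquad \av{J_{ij}J_{kl}}=\delta_{ik}\delta_{jl}+\tau(\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk}).
\end{equation}
Throughout, $0<m<1$ (multiple equilibria) and $0\le\tau<1$ (non-gradient force). Let $t_*\in(0,1]$ be the root of $m^2\epsilon^2t=(1-t)^2(1-m^2t)$, and let $p=m\sqrt{t_*(1-m^2t_*)}$. The $n=0$ saddle point of \cite{AvW} has overlaps $q=p$ and $r=im^2t_*$. In these variables their Eq.~(48) reads $Z_{\rm rep}(\epsilon)=\mathcal C(\epsilon)e^{N\Sigma(\epsilon)}$, with
\begin{align}
\Sigma(\epsilon)&=\frac12\inf_{0<t<1}\left[\frac{m^2\epsilon^2t}{1-t}+m^2t-1-\ln(m^2t)\right],\label{eq:Sigma}\\
\mathcal C(\epsilon)^2&=\frac1{1-\tau t_*}\left[1+\tau t_*\frac{1+t_*-2m^2t_*}{1+t_*-2m^2t_*^2}\right].\label{eq:C}
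\end{align}
The infimum is reached at $t_*$, so that $\Sigma'(\epsilon)=p$. We write $\Sigma_0=\Sigma(0)=(m^2-1)/2-\ln m$. In terms of modified Bessel functions, define
\begin{equation}\label{eq:Psi}
F(s)=s\left[\bI_0(2s)\bK_1(s)+\bI_1(2s)\bK_0(s)\right],\qquad F(0)=1,\qquad \Psi(s)=\sqrt2\,e^{-s}F(s).
\end{equation}

\begin{theorem}\label{th:1}
For the model \eqref{eq:cov}, as $N\to\infty$,
\begin{equation}\label{eq:th1}
Z(0,\epsilon)=Z_{\rm rep}(\epsilon)\,\Psi(N\epsilon p)\,(1+o(1)),
\end{equation}
uniformly for $(m,\tau,\epsilon)$ in compact subsets of $(0,1)\times[0,1)\times[0,\infty)$. The function $\Psi$ decreases strictly from $\Psi(0)=\sqrt2$ to $\Psi(\infty)=1$. For a bounded sequence of regulators, $Z(0,\epsilon)/Z_{\rm rep}(\epsilon)\to1$ if and only if $N\epsilon\to\infty$, whereas $Z(0,\epsilon)/\av{\cN}\to1$ if and only if $N\epsilon\to0$.
\end{theorem}

Reference \cite{AvW} keeps $O(1/N)$ corrections to \eqref{eq:cov}, which multiply its Eq.~(48) by $e^{(1-\tau)p^2/2m^2}$. They amount to $m\to m(1+(1-\tau)/N)^{-1/2}$ and $\tau\to\tau+O(1/N)$. Since $\partial_m\Sigma=-p^2/m^3$, the uniformity in Theorem~\ref{th:1} reproduces that factor for $0<\tau<1$.

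Our second family consists of \emph{networks}. Each of the $L$ vertices of a graph carries a community of $N$ variables, and each edge $e=\{a,b\}$ carries a coupling $\beta_e=\beta_{ab}=\beta_{ba}>0$. All other $\beta_{ab}$ vanish. We keep $\mu=m\sqrt N$ and take independent force components. For $i$ in community $a$,
\begin{equation}\label{eq:net}
\av{f_i(\mathbf x)f_i(\mathbf x')}=\exp\Big(-\frac12\sum_b\sigma_{ab}|\mathbf x_b-\mathbf x'_b|^2\Big),\qquad\sigma_{ab}=\delta_{ab}+\frac{\beta_{ab}}N .
\end{equation}
The entries of $J$ are then independent, with variance $\sigma_{ab}$ in block $(a,b)$. An isolated community has the Jacobian \eqref{eq:cov} with $\tau=0$.

\begin{theorem}\label{th:2}
Fix $0<m<1$ and a connected graph with its couplings, and put $s_e=(1-m^2)\beta_e$. Then
\begin{align}
\lim_{\epsilon\to0}\lim_{N\to\infty}e^{-NL\Sigma(\epsilon)}Z(0,\epsilon)&=e^{\sum_es_e},\label{eq:netrep}\\
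\lim_{N\to\infty}e^{-NL\Sigma_0}\av{\cN}&=\Theta\,e^{\sum_es_e},\label{eq:nettrue}
\end{align}
where
\begin{equation}\label{eq:Theta}
\Theta=2^{1-L/2}\int\prod_{a=2}^L\frac{du_a\,d\theta_a}{2\pi}\;e^{\sum_es_e(2\cos\theta_e-\cosh u_e-1)}\sum_{\mathcal T}\prod_{e\in\mathcal T}s_e\left(e^{u_e}+e^{i\theta_e}\right).
\end{equation}
Here $u_a\in\mathbb R$, $|\theta_a|\le\pi$ and $u_1=\theta_1=0$. The sum runs over spanning trees rooted at $1$, and $u_e,\theta_e$ are differences across $e$, taken as parent minus child on $\mathcal T$. If the graph is a tree, $\Theta=\sqrt2\prod_e\Psi(s_e)$. On any connected graph, $\Theta\to\sqrt2$ when all the $\beta_e$ are equal and tend to infinity.
\end{theorem}

On trees, the error $\Theta$ caused by exchanging the limits therefore takes every value strictly between $\sqrt2$ and $2^{L/2}$, and no universal constant corrects it. Our main example shows that higher orders do not correct it either.

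\begin{theorem}\label{th:3}
Fix $0<m<1$.

(a) Fix $k\ge2$, $\ell\ge3$ and $\beta>0$. Let $A$ consist of $k$ disjoint rings of $\ell$ communities and $B$ of one ring of $k\ell$ communities, with coupling $\beta$ on every edge. Uniformly for $(n,\epsilon)$ in compact subsets of $\mathbb R\times(0,\infty)$,
\begin{equation}\label{eq:rings}
\frac{Z_A(n,\epsilon)}{Z_B(n,\epsilon)}=1+O(N^{1-\ell}),\qquad\text{whereas}\qquad
\lim_{\beta\to\infty}\lim_{N\to\infty}\frac{\av{\cN}_A}{\av{\cN}_B}=2^{(k-1)/2}.
\end{equation}

(b) There are two sequences of networks $A$ and $B$, both disjoint unions of rings, with the same community size $N\to\infty$ and the same dimension $D=NL$, such that
\begin{equation}\label{eq:nogo}
\frac{Z_A(n,\epsilon)}{Z_B(n,\epsilon)}=1+O(D^{-r})\qquad\text{and}\qquad\frac{\av{\cN}_A}{\av{\cN}_B}=\exp\left(D^{1-o(1)}\right)
\end{equation}
for every fixed $r>0$, $n\in\mathbb R$ and $\epsilon>0$. For both sequences, $\ln\av{\cN}=D\Sigma_0+o(D)$.
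\end{theorem}

Consider any prescription whose only input is $Z(n,\epsilon)$ at fixed $n$ and $\epsilon>0$, known to all orders in $1/D$. It gives the same answer for $A$ and $B$, however it continues in $n$, extrapolates in $\epsilon$ or resums. The larger of its two errors on $\ln\av{\cN}$ is thus at least $D^{1-o(1)}$. Within the class of networks, such a prescription cannot improve the logarithmic accuracy $o(D)$ sought in \cite{AvW} by any power of $D$.

Below, $c$ and $C$ are positive constants independent of $N$, and $\asymp$ means equality up to such constants.

\subsection{An exact double integral}

Write $J=X+\sqrt\tau\,\xi$, where $\av{X_{ij}X_{kl}}=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}$ and $\xi$ is an independent standard Gaussian scalar. Set
\[
x=m+\xi\sqrt{\tau/N},\qquad h=m\epsilon,\qquad z=\sqrt Nx,\qquad y=Nh^2,\qquad M=z+X .
\]
Then $Z(0,\epsilon)=(Nm^2)^{-N/2}\av{Q_N}_\xi$, with $Q_N=\av{\det(M^TM+y)^{1/2}}_X$. By continuity at fixed $N$, it suffices to prove \eqref{eq:th1} uniformly for $\epsilon>0$.

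As in \cite{Fy,FT}, we work with a determinant divided by a square root, and represent the latter by a Gaussian integral. Rotating the integration vector onto the first axis gives
\begin{equation}\label{eq:radial}
Q_N=\frac1{2^{N/2}\Gamma(N/2)}\int_0^\infty\frac{d\rho}\rho\,\rho^{N/2}e^{-y\rho/2}\av{e^{-\rho|Me_1|^2/2}\det(M^TM+y)}.
\end{equation}
Put $\rho=t/(1-t)$ and $M=\left(\begin{smallmatrix}\alpha&\mathbf b^T\\ \mathbf c&M'\end{smallmatrix}\right)$. The weight $e^{-\rho|Me_1|^2/2}$ has mean
\[
(1-t)^{N/2}(1+\tau t)^{-1/2}\exp\Big(-\frac{z^2t}{2(1+\tau t)}\Big).
\]
Under the reweighted law $M'$ keeps its distribution, and $M'$, $\alpha$ and the centered pairs $(b_i,c_i)$ remain independent and Gaussian. The mean of $\alpha$, the three variances, and the covariance of $b_i$ with $c_i$ become
\[
\bar\alpha=\frac{z(1-t)}{1+\tau t},\quad v_\alpha=\frac{(1+\tau)(1-t)}{1+\tau t},\quad v_b=1-\tau^2t,\quad v_c=1-t,\quad\gamma=\tau(1-t).
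\]

Let $G=(M'^TM'+y)^{-1}$, $\tilde G=(M'M'^T+y)^{-1}$, $E=GM'^T$ and $\Delta=1/\det G$. A Schur complement in $\left(\begin{smallmatrix}\sqrt y&M\\-M^T&\sqrt y\end{smallmatrix}\right)$ yields
\[
\det(M^TM+y)=\Delta\left[y(1+\mathbf b^TG\mathbf b)(1+\mathbf c^T\tilde G\mathbf c)+(\alpha-\mathbf b^TE\mathbf c)^2\right].
\]
By Wick's theorem and $EE^T=G-yG^2$, the average of the bracket over $\alpha,\mathbf b,\mathbf c$ is
\begin{multline*}
y+y(v_b+v_c)\Tr G+v_bv_c\left[y(\Tr G)^2-y\Tr G^2+\Tr G\right]\\
+v_\alpha+\bar\alpha^2-2\bar\alpha\gamma\Tr E+\gamma^2\left[2y\Tr G\tilde G+(\Tr E)^2+\Tr E^2\right].
\end{multline*}
All these traces arise by differentiating $\Delta$. Indeed $\partial_y\Delta=\Delta\Tr G$ and, with $\partial_{ij}=\partial/\partial M'_{ij}$,
\[
\partial_{ij}\Delta=2\Delta E_{ji},\qquad
\partial_{kl}\partial_{ij}\Delta=\Delta\left[4E_{ji}E_{lk}+2yG_{jl}\tilde G_{ki}-2E_{jk}E_{li}\right].
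\]
Under the average over $M'$, $\partial_z$ acts as $\sum_i\partial_{ii}$ and $\partial_\tau$ as $\frac12\sum_{ij}\partial_{ij}\partial_{ji}$. Let $P_N=\av{\det(M^TM+y)}_X$, with $P_0=1$. The reweighted mean of $\det(M^TM+y)$ is therefore $\mathcal L_tP_{N-1}$, where
\[
\mathcal L_t=y+y(v_b+v_c)\partial_y+v_bv_c(y\partial_y^2+\partial_y)+v_\alpha+\bar\alpha^2-\bar\alpha\gamma\,\partial_z+\gamma^2\left(\tfrac12\partial_z^2+\partial_\tau\right).
\]
In particular $P_N=\mathcal L_0P_{N-1}$. Now introduce
\begin{equation}\label{eq:gf}
\mathcal G(w)=\frac{1}{(1-w)(1-\tau w)^{3/2}(1+\tau w)^{1/2}}\exp\Big(\frac{yw}{1-w}+\frac{z^2w}{1+\tau w}\Big).
\end{equation}
Direct differentiation gives $\mathcal L_t\mathcal G=R(t,w)\mathcal G$, with
\begin{multline}\label{eq:R}
R=y\frac{(1-tw)(1-\tau^2tw)}{(1-w)^2}+z^2\left[\frac{(1-t)(1-\tau^2tw)}{(1+\tau t)(1+\tau w)}\right]^2\\
+(1-t)\left[\frac{(1-\tau^2t)w}{1-w}+\frac{1+\tau}{1+\tau t}+\frac{\tau^2(1-t)w(2+\tau w)}{1-\tau^2w^2}\right].
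\end{multline}
Since $R(0,w)=\partial_w\ln\mathcal G$ and $\mathcal G(0)=1$, the recursion shows that $\mathcal G=\sum_NP_Nw^N/N!$. Other representations of $P_N$ appear in \cite{APS,FT} for $y=0$, and in \cite{CFW}.

We extract $\mathcal L_tP_{N-1}$ from $R\,\mathcal G$ by Cauchy's formula, on a circle centered at $0$ of radius less than $1$. Equation \eqref{eq:radial} becomes
\begin{equation}\label{eq:exact}
Q_N=c_N\int_0^1dt\oint\frac{dw}{2\pi i}\,\mathcal A(t,w)\,e^{N[\phi_x(t)/2-\phi_x(w)]},
\end{equation}
where
\begin{gather*}
c_N=\frac{\Gamma(N)}{2^{N/2}\Gamma(N/2)}=\frac{1+o(1)}{\sqrt2}\Big(\frac Ne\Big)^{N/2},\qquad
\phi_x(t)=\ln t-\frac{h^2t}{1-t}-\frac{x^2t}{1+\tau t},\\
\mathcal A=\frac{R(t,w)}{t(1-t)(1-w)(1+\tau t)^{1/2}(1+\tau w)^{1/2}(1-\tau w)^{3/2}} .
\end{gather*}

\subsection{The saddle point meets the endpoint}

Assume that $0<h\le h_0$, $\tau\le\tau_0<1$ and $\kappa:=1-x^2/(1+\tau)^2\ge\kappa_0>0$. The function $\phi_x$ is strictly concave in $\ln t$, because
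\[
\Lambda(t):=-(t\partial_t)^2\phi_x=\frac{h^2t(1+t)}{(1-t)^3}+\frac{x^2t(1-\tau t)}{(1+\tau t)^3}>0 .
\]
Its maximizer $t_x=e^{-u_x}$ solves
\begin{equation}\label{eq:sp}
\frac{h^2t}{(1-t)^2}=1-\frac{x^2t}{(1+\tau t)^2}.
\end{equation}
The right-hand side lies in $[\kappa,1]$, so $u_x\asymp h$ and $\Lambda(t_x)\asymp1/h$. We claim that, uniformly in these parameters,
\begin{equation}\label{eq:fixedx}
Q_N=\Big(\frac Ne\Big)^{N/2}\frac{e^{-N\phi_x(t_x)/2}}{\sqrt{1-\tau t_x}}\,\Psi(s_x)\,(1+o(1)),\qquad s_x=\frac{Nh^2t_x}{1-t_x}.
\end{equation}
Passing to subsequences, we may assume that $x$, $\tau$ and $h$ converge and that $Nh$ has a limit in $[0,\infty]$.

Two bounds serve in both cases. From \eqref{eq:R} and $|1-tw|\le1-t+|1-w|$,
\begin{equation}\label{eq:Abound}
t|\mathcal A|\le\frac C{|1-w|^2}\left[1+N(1-t)+\frac y{1-t}+\frac y{|1-w|}\right].
\end{equation}
On the circle $w=re^{i\theta}$, the real part of $w/(1+\tau w)$ is largest at $\theta=0$. Hence
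\begin{equation}\label{eq:circle}
\operatorname{Re}\phi_x(w)-\phi_x(r)\ge h^2\frac{r(1+r)(1-\cos\theta)}{(1-r)|1-w|^2}\ge0 .
\end{equation}

\emph{The case $\lambda:=Nh\to\infty$.} Put $t=e^{-u_xU}$ and $w=t_xe^{iu_x\vartheta}$. For $U\le2$ we have $-\partial_U^2\phi_x\ge ch/U^3$. Integrating twice, and using concavity for $U\ge2$, gives $\phi_x(t_x)-\phi_x(t)\ge ch(U-1)^2/U$ for all $U>0$. By \eqref{eq:Abound} and \eqref{eq:circle}, the integrand of \eqref{eq:exact}, divided by $e^{-N\phi_x(t_x)/2}$, has modulus at most
\[
C\lambda\,\frac{U+U^{-1}}{1+\vartheta^2}\exp\left[-c\lambda\left(\frac{(U-1)^2}U+\frac{\vartheta^2}{1+\vartheta^2}\right)\right]dU\,d\vartheta .
\]
The complement of the window $|U-1|,|\vartheta|\le\lambda^{-2/5}$ thus contributes $o(1)$.

Inside the window, the error in the quadratic expansion of the exponent is $O(\lambda^{-1/5})$. The last term of \eqref{eq:R} is $O(1)$. Up to a factor $1+o(1)$, the first two add up to $N\Lambda(1-t_x)^2(1-\tau^2t_x^2)/t_x\asymp\lambda$, with $\Lambda=\Lambda(t_x)$. Consequently $\mathcal A=N\Lambda t_x^{-2}(1-\tau t_x)^{-1/2}(1+o(1))$. The Gaussian integrals over $t$ and $w$ give $t_x\sqrt{4\pi/N\Lambda}$ and $t_x/\sqrt{2\pi N\Lambda}$. The product of these three factors is $\sqrt{2/(1-\tau t_x)}$. This proves \eqref{eq:fixedx}, since $s_x\to\infty$ and the standard Bessel asymptotics give $\Psi(\infty)=1$.

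\emph{The case $Nh\to S<\infty$.} The saddle point is now within $O(1/N)$ of the endpoint $t=1$. Put $t=e^{-U/N}$ and $w=e^{-V/N}$, with $\operatorname{Re}V=1$ and $|\operatorname{Im}V|\le\pi N$. Pointwise,
\[
N\phi_x(t)+\frac{Nx^2}{1+\tau}\to-\kappa U-\frac{S^2}U,\qquad
\frac{\mathcal A}{N^2}\to\frac1{\sqrt{1-\tau}}\left[\frac{S^2}{V^3}+\frac{S^2}{UV^2}+\frac1{V^2}\right],
\]
and the first limit also holds with $(w,V)$ in place of $(t,U)$. By concavity, $N\phi_x(t)+Nx^2/(1+\tau)\le-\kappa U-yt/(1-t)$. The last term absorbs the factor $y/(1-t)$ in \eqref{eq:Abound}. Together with \eqref{eq:circle}, this dominates the rescaled integrand by $C(1+U)e^{-\kappa_0U/2}|V|^{-2}$.

Let $s=S\sqrt\kappa$. For $S>0$ we use the classical integrals
\begin{gather*}
\int_0^\infty dU\,U^{\nu-1}e^{-(\kappa U+S^2/U)/2}=2\Big(\frac S{\sqrt\kappa}\Big)^{\nu}\bK_\nu(s),\\
\int_{1-i\infty}^{1+i\infty}\frac{dV}{2\pi i}\,\frac{e^{\kappa V+S^2/V}}{V^{\nu+1}}=\Big(\frac{\sqrt\kappa}S\Big)^{\nu}\bI_\nu(2s).
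\end{gather*}
They give
\[
\sqrt{1-\tau}\;e^{-\frac{Nx^2}{2(1+\tau)}}\frac{Q_N}{c_N}\to2\bK_1(s)\left[s\bI_2(2s)+\bI_1(2s)\right]+2s\bK_0(s)\bI_1(2s)=2F(s),
\]
because $s\bI_2(2s)+\bI_1(2s)=s\bI_0(2s)$. For $S=0$ the integrals are elementary and the limit is $2=2F(0)$. Finally, \eqref{eq:sp} gives $s_x\to s$ and $N\phi_x(t_x)+Nx^2/(1+\tau)\to-2s$, which proves \eqref{eq:fixedx}.

\subsection{Recovering the replica prefactor}

It remains to average over $\xi$. Let $\Phi(x)=-\phi_x(t_x)/2$. Differentiating and using \eqref{eq:sp}, we find
\[
\Phi'=\frac{xt_x}{1+\tau t_x},\qquad\Phi''=\frac{t_x}{1+\tau t_x}-\frac{2x^2t_x^2}{(1+\tau t_x)^4\Lambda(t_x)}\le\frac1{1+\tau}.
\]
The exponent $N\Phi(x)-\xi^2/2$ is stationary at $\xi_*=mt_*\sqrt{N\tau}$. There $x_*=m(1+\tau t_*)$, $t_{x_*}=t_*$, $s_{x_*}=N\epsilon p$ and $\kappa\ge1-m^2$. The stationary value is $\mathcal E=N(\Sigma(\epsilon)+\frac12+\ln m)$.

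To control the tails, use $Q_N^2\le P_N\le N!\,w^{-N}\mathcal G(w)$ at $w=\min(t_*,1-1/N)$. For every real $x$ we have $\phi_x(w)\ge\phi_x(t_*)-2/N$. As $\phi_x(t_*)$ is quadratic in $\xi$, we obtain
\[
e^{-\xi^2/2}Q_N\le CN^{3/4}\Big(\frac Ne\Big)^{N/2}\exp\left[\mathcal E-\frac{(\xi-\xi_*)^2}{2(1+\tau t_*)}\right].
\]
Only $|\xi-\xi_*|\le\ln N$ contributes, and \eqref{eq:fixedx} applies there.

By \eqref{eq:sp}, the quantities $t_x$, $1/\Lambda(t_x)$ and $s_x/Nh$ extend continuously to $h=0$, the last one remaining positive. Also, $\Psi$ is continuous on $[0,\infty]$. We may therefore replace $t_x$, $\Phi''$ and $\Psi(s_x)$ by their values at $x_*$, uniformly in $\epsilon$. The Gaussian integral gives \eqref{eq:th1} with $\mathcal C^{-2}=(1-\tau t_*)(1-\tau\Phi''(x_*))$. Substituting
\[
\Lambda(t_*)=(1-m^2t_*)\frac{1+t_*}{1-t_*}+m^2t_*\frac{1-\tau t_*}{1+\tau t_*}
\]
turns this into \eqref{eq:C}.

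The Bessel recurrences give $F'=s[\bI_0(2s)\bK_0(s)+\bI_1(2s)\bK_1(s)]>0$, and hence
\[
\Psi'(s)=-\sqrt2\,se^{-s}\left[\bI_0(2s)-\bI_1(2s)\right]\left[\bK_1(s)-\bK_0(s)\right]<0 .
\]
If $N\epsilon p\to s<\infty$, then \eqref{eq:th1} and $\Sigma'=p$ show that $Z(0,\epsilon)/\av{\cN}\to F(s)$. Since $Z(0,\epsilon)$ increases with $\epsilon$, this ratio tends to $1$ exactly when $N\epsilon\to0$. Theorem~\ref{th:1} is proved.

\subsection{Counting stationary points in a network}

We now prove \eqref{eq:nettrue}. In this subsection $z=m\sqrt N$, $M=z+J$ and $\kappa=1-m^2$. For any probability density $\chi$ on $\mathbb R^{NL}$ and any invertible $M$,
\[
|\det M|=(\det M)^2\int d\varphi\,\chi(M\varphi).
\]
We take $\chi$ centered Gaussian, with independent coordinates of variance $\nu_a/N$ in community $a$. We choose $\nu_1=1$ and $\nu_a=1/N$ for $a\neq1$. By rotating within each community we may take $\varphi=\sum_a\varphi_a$ with $\varphi_a=e^{u_a/2}e_{i_a}$, where $i_a$ is a marked index. At this stage $u_1$ is also an integration variable.

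Including the width of $\chi$, a coordinate of $M\varphi$ in community $a$ has variance
\[
q_a=e^{u_a}\Big(1+\frac{\omega_a}N\Big),\qquad\omega_a=\nu_ae^{-u_a}+\sum_b\beta_{ab}e^{u_b-u_a}.
\]
Denote by $\av{\cdot}_u$ the normalized law reweighted by $\chi(M\varphi)$. Then
\begin{equation}\label{eq:netint}
\av{|\det M|}=\left[\frac{e^{-z^2/2}}{2^{N/2}\Gamma(N/2)}\right]^L\int_{\mathbb R^L}du\;\av{(\det M)^2}_u\prod_ag_N(\omega_a),
\end{equation}
where
\begin{equation}\label{eq:gN}
g_N(\omega)=\Big(1+\frac\omega N\Big)^{-N/2}\exp\frac{m^2\omega}{2(1+\omega/N)}\le\Big(1+\frac\omega N\Big)^{-N\kappa/2},\qquad g_N(\omega)\to e^{-\kappa\omega/2}.
\end{equation}

The rows of $M$ remain independent and Gaussian under $\av\cdot_u$. The diagonal covariance $S_a$ of a row of community $a$ becomes $\tilde S_a=S_a-S_a\varphi\varphi^TS_a/q_a$. Row $i$ has mean $ze_i$ if it is unmarked, and $z\tilde S_ae_{i_a}$ if $i=i_a$. Only the marked columns are affected. For $v\in\mathbb R^L$ and $\hat v=\sum_bv_b\varphi_b$, define the quadratic forms
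\begin{align*}
T_a(v)&=N\hat v^T\tilde S_a\hat v=\min_{v_0\in\mathbb R}\Big[\nu_av_0^2+N\sum_b\sigma_{ab}e^{u_b}(v_b-v_0)^2\Big],\\
U_a(v)&=Nz^2(\hat v^T\tilde S_ae_{i_a})^2 .
\end{align*}
The choice $v_0=v_a$ gives
\begin{equation}\label{eq:T}
0\le T_a(v)\le\nu_av_a^2+\sum_b\beta_{ab}e^{u_b}(v_b-v_a)^2 .
\end{equation}
At fixed $u$ this upper bound becomes an equality as $N\to\infty$, because the term $b=a$ has weight $Ne^{u_a}$. Moreover $e_{i_a}^T\tilde S_ae_{i_a}\le\omega_a/N$, so the Cauchy--Schwarz inequality gives $U_a\le\omega_aT_a$.

If $\mathbf r_i$ are the rows of $M$, then $\det\sum_i\zeta_i\mathbf r_i\mathbf r_i^T=(\det M)^2\prod_i\zeta_i$. The coefficient of $\prod_i\zeta_i$ is multilinear in the matrices $\mathbf r_i\mathbf r_i^T$, so each can be replaced by its mean. With $Y_a=\sum_{i\in a}\zeta_i$, it follows that $\av{(\det M)^2}_u$ is the coefficient of $\prod_i\zeta_i$ in
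\[
N^{-L}e^{-\sum_au_a}\det\Big[\sum_a(Y_aT_a+\zeta_{i_a}U_a)\Big]\prod_b\ \prod_{i\in b,\,i\ne i_b}\Big(z^2\zeta_i+\sum_a\sigma_{ab}Y_a\Big).
\]

Leave the $U_a$ aside for a moment. Select $z^2\zeta_i$ in $j_a$ of the $N-1$ factors of community $a$. Its other $N-j_a$ variables must come from $Y_a^{N-j_a}$, which produces the weight
\[
\binom{N-1}{j_a}z^{2j_a}(N-j_a)!=\Gamma(N)(N-j_a)\frac{z^{2j_a}}{j_a!}.
\]
We read the sum over the $j_a$ as an expectation $\mathbb E$ over independent Poisson variables of mean $Nm^2$. Extracting the powers of $Y_a=e^{i\theta_a}$ by integration, we find $\av{(\det M)^2}_u=\Gamma(N)^Le^{Lz^2-\sum_au_a}(\mathcal D+\mathcal D')$, where
\[
\mathcal D=\mathbb E\int\prod_b\frac{d\theta_b}{2\pi}\,e^{-i\theta_b}\Big(1-\frac{j_b}N\Big)_+\Big(1+\frac1N\sum_a\beta_{ab}e^{i(\theta_a-\theta_b)}\Big)^{N-1-j_b}\ \det\sum_ae^{i\theta_a}T_a
\]
and $\mathcal D'$ collects the terms containing some $\zeta_{i_a}U_a$. In such a term $(N-j_a)!$ is replaced by $(N-j_a-1)!$, so that $1-j_a/N$ becomes $1/N$.

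By the Cauchy--Binet formula, the determinant of a linear combination of positive semidefinite matrices is a polynomial with nonnegative coefficients. With $\Omega=1+\sum_a\omega_a$, we deduce that
\[
|\mathcal D|\le C\det\sum_aT_a,\qquad|\mathcal D'|\le CN^{-1}\Omega^L\det\sum_aT_a .
\]
Summed over $a$, the right-hand side of \eqref{eq:T} is a weighted graph Laplacian plus the diagonal $(\nu_a)$. By the matrix-tree theorem its determinant is a sum over rooted spanning forests. After division by $e^{\sum u_a}$, a root $a$ carries the factor $\nu_ae^{-u_a}$, and a child $a$ of $b$ carries $\beta_{ab}(e^{u_b-u_a}+1)$. Every forest has a root, so
\[
e^{-\sum_au_a}\det\sum_aT_a\le C\,\Omega^L\sum_ae^{-u_a}.
\]
By \eqref{eq:gN}, $\prod_ag_N(\omega_a)\le C_r\Omega^{-r}$ for any $r$, once $N$ is large. Furthermore $e^{-u_1}\le\Omega$, and $e^{|u_a-u_b|}\le C\Omega$ along each edge. The graph being connected, the integrand of \eqref{eq:netint}, divided by $\Gamma(N)^Le^{Lz^2}$, is dominated by $C\exp(-|u_1|-\sum_a|u_a-u_1|)$.

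We can now pass to the limit. Since $j_a/N\to m^2$ in probability and only $\nu_1$ survives, the matrix-tree theorem gives
\[
e^{-\sum_au_a}\mathcal D\to\kappa e^{-u_1}\int\prod_a\frac{d\theta_a}{2\pi}\,e^{2\sum_es_e\cos\theta_e}\sum_{\mathcal T}\prod_{e\in\mathcal T}s_e\left(e^{u_e}+e^{i\theta_e}\right).
\]
At the same time $\prod_ag_N(\omega_a)\to\exp(-\frac\kappa2e^{-u_1}-\sum_es_e\cosh u_e)$. At fixed differences, the integral over $u_1$ equals $2$. The remaining constant in $\av{\cN}=z^{-NL}\av{|\det M|}$ is
\[
\big(c_Nz^{-N}e^{z^2/2}\big)^L=2^{-L/2}e^{NL\Sigma_0}(1+o(1)).
\]
This proves \eqref{eq:nettrue} and \eqref{eq:Theta}.

On a tree, the $(u_e,\theta_e)$ are independent integration variables. Each edge contributes $2e^{-s_e}F(s_e)=\sqrt2\,\Psi(s_e)$, whence $\Theta=\sqrt2\prod_e\Psi(s_e)$.

On a connected graph with $\mathsf t$ spanning trees, let all $s_e=s\to\infty$. The exponent in \eqref{eq:Theta} has a unique maximum, at the origin, with quadratic part $-s\sum_e(\theta_e^2+u_e^2/2)$. By Kirchhoff's theorem the Gaussian integrals give $2^{-(L-1)/2}/(s^{L-1}\mathsf t)$. The sum over trees equals $(2s)^{L-1}\mathsf t$ at the origin. Laplace's method therefore gives $\Theta\to\sqrt2$, whatever the size of the graph.

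\subsection{A fixed regulator sees the graph only locally}

Consider any fixed graph, connected or not, and redefine $M=1+J/\mu=M_0+\sum_e\eta_eW_e$. Here $M_0$ is block diagonal, $W_e$ has independent Gaussian entries of variance $1/Nm^2$ in the two blocks of the edge $e$, and $\eta_e=\sqrt{\beta_e/N}$. We treat the $\eta_e\in[-1,1]$ as free parameters and set
\[
\mathcal F(\eta)=\ln Z(n,\epsilon)=\ln\av{e^H},\qquad H=\frac{1-n}2\ln\det\mathcal H,\qquad\mathcal H=\begin{pmatrix}\epsilon&M\\-M^T&\epsilon\end{pmatrix}.
\]
The function $\mathcal F$ is even in each $\eta_e$. We claim that each of its partial derivatives, of any fixed order, is $O(N)$, uniformly in $\eta$ and locally uniformly in $(n,\epsilon)\in\mathbb R\times(0,\infty)$.

We use two forms of Gaussian concentration \cite{Pis}. For a smooth function $\psi$ of a standard Gaussian vector, in any dimension, and for $q\ge1$,
\begin{equation}\label{eq:conc}
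\av{e^{\psi-\av\psi}}\le\exp\Big(\frac{\pi^2}8\sup|\nabla\psi|^2\Big),\qquad\av{|\psi-\av\psi|^q}\le C_q\av{|\nabla\psi|^q}.
\end{equation}
Let $\Xi=1+\max_e\|W_e\|$, whose moments are bounded in $N$. A derivative of $H$ of order $j\ge1$ in $\eta$ is a linear combination of traces
\[
\Tr\left[\mathcal H^{-1}(\partial_{e_1}\mathcal H)\cdots\mathcal H^{-1}(\partial_{e_j}\mathcal H)\right].
\]
Since $\|\mathcal H^{-1}\|\le1/\epsilon$, it is bounded by $CN\Xi^j$. Its gradient with respect to the underlying standard Gaussians is bounded by $CN^{-1/2}$ times Hilbert--Schmidt norms of similar products, hence by $C\Xi^j$. In the same way $|\nabla H|\le C$.

The first inequality in \eqref{eq:conc}, applied to $2H$, together with Jensen's inequality shows that the density $e^H/\av{e^H}$ is bounded in $L^2$. By the second inequality and Cauchy--Schwarz, each derivative of $H$ has, under this density, a mean $O(N)$ and centered moments $O(1)$. Their joint cumulants of order at least two are then $O(1)$. A derivative of $\mathcal F$ is a finite sum of such means and cumulants, which proves the claim.

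\emph{Proof of \eqref{eq:netrep}.} Take $n=0$. By the claim and evenness,
\[
\mathcal F(\eta)=L\ln Z_1+\sum_e\frac{\beta_e}{2N}\,\partial_e^2\mathcal F(0)+O(1/N),
\]
where $Z_1=Z(0,\epsilon)$ for one isolated community. Theorem~\ref{th:1} at $\tau=0$ gives $\ln Z_1=N\Sigma(\epsilon)+o(1)$.

At $\eta=0$ we have $\partial_eH=0$ and $\partial_e^2H=-\frac12\Tr(\mathcal H^{-1}\partial_e\mathcal H)^2$. For $e=\{a,b\}$, the average of the latter over $W_e$ is $2\epsilon^2\Tr G_a\Tr G_b/Nm^2$, where $G_a$ is the block of $(M_0^TM_0+\epsilon^2)^{-1}$ in community $a$. Thus $\partial_e^2\mathcal F(0)=2(\partial_\epsilon\ln Z_1)^2/Nm^2$. As $\ln Z_1$ is convex in $\ln\epsilon$, its derivative converges too: $N^{-1}\partial_\epsilon\ln Z_1\to p$. It follows that $\mathcal F-NL\Sigma(\epsilon)\to\sum_e\beta_ep^2/m^2$, which tends to $\sum_es_e$ as $\epsilon\to0$. Theorem~\ref{th:2} is proved.

\emph{Proof of Theorem~\ref{th:3}(a).} Expand $\mathcal F_A$ and $\mathcal F_B$ around $\eta=0$ up to degree $2\ell-1$. At $\eta_e^2=\beta/N$, the claim bounds both remainders by $O(N^{1-\ell})$.

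By evenness, each monomial involves at most $\ell-1$ edges. Its coefficient can be computed with all the other $\eta_e$ set to zero, and $\mathcal F$ is then a sum over connected components. The coefficient therefore vanishes unless these edges form a single path. In that case it depends only on the sequence of exponents along the path. Both networks have $k\ell$ vertices, and both have $k\ell$ paths of each length $1,\dots,\ell-1$. The two Taylor polynomials thus take the same value, which is the first part of \eqref{eq:rings}.

For the second part, $\av{\cN}$ is multiplicative over components, and both networks have $k\ell$ edges. By \eqref{eq:nettrue}, the ratio tends to $\Theta_\ell^k/\Theta_{k\ell}$, where $\Theta_\ell$ refers to a ring of length $\ell$. As $\beta\to\infty$ this tends to $(\sqrt2)^k/\sqrt2$.

\emph{Proof of Theorem~\ref{th:3}(b).} For each integer $j\ge3$, apply (a) with $k=2$ and $\ell=j^2$. Choose first $\beta$, and then $N\ge2\ell$, so large that:
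\begin{itemize}
\item the ratio $\av{\cN}_A/\av{\cN}_B$ lies between $1.3$ and $1.5$;
\item $|\ln(Z_A/Z_B)|\le N^{2-\ell}$ whenever $|n|\le j$ and $1/j\le\epsilon\le j$;
\item $|(2\ell N)^{-1}\ln\av{\cN}-\Sigma_0|\le1/j$ for both networks.
\end{itemize}
Now replace each network by $N^j$ independent copies of itself. The dimension $D=2\ell N^{j+1}$ lies between $N^{j+1}$ and $N^{j+2}$, and both $\ln Z$ and $\ln\av{\cN}$ are multiplied by $N^j$. For fixed $n$ and $\epsilon>0$ and all large $j$,
\[
\left|\ln\frac{Z_A}{Z_B}\right|\le N^{j+2-j^2}\le D^{3-j},\qquad\ln\frac{\av{\cN}_A}{\av{\cN}_B}\asymp N^j=D^{1-o(1)}.
\]
This is \eqref{eq:nogo}, and the third condition gives $\ln\av{\cN}=D\Sigma_0+o(D)$.

\section{Outlook}

For $0<m<1$ and $0\le\tau<1$, the replica formula of \cite{AvW} is asymptotically correct at every fixed $\epsilon>0$, prefactor included. The factor $\sqrt2$ builds up entirely on the scale $\epsilon\sim1/N$, where the saddle point of \eqref{eq:exact} reaches the end of the integration range. In a fixed network with large equal couplings $\beta$, this factor appears once per connected component. An expansion at fixed $\epsilon$, taken to any finite order, explores only bounded pieces of the graph and cannot count its components.

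The obstruction of Theorem~\ref{th:3} has a precise scope. It uses anisotropic systems, disconnected ones in part (b), and it concerns prescriptions based on a fixed regulator. It leaves room for a replica calculation performed directly at $\epsilon\sim1/N$, for which $\Psi$ and $\Theta$ would be exact benchmarks. We have not treated the limits $\tau\to1$ and $m\to1$, where different crossovers are to be expected. We also do not know whether the bounds $\sqrt2<\Theta<2^{L/2}$, which hold on trees with $L\ge2$, extend to all connected graphs.

\end{document}
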